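\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,microtype}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[dvipsnames]{xcolor}
\usepackage[colorlinks=true,linkcolor=MidnightBlue,citecolor=MidnightBlue,urlcolor=MidnightBlue]{hyperref}
\DeclareMathOperator*{\E}{\mathbb{E}}
\DeclareMathOperator{\kl}{kl}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\title{The Price of Invalid Requirements}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
A large collection of requirements for an AI system will contain mistakes, which even the intended model fails. We ask how much damage such requirements do in Aligned-PAC learning, where proxy-boosting builds an ensemble by reweighting the requirements and calling an ordinary learner. Suppose that one hypothesis meets all but $k$ requirements with margin $\gamma$. We show that every reweighting method making $e^{o(k)}$ calls can be forced to violate $(1-o(1))k/\gamma$ requirements, even with a perfect learner and unlimited data. We then determine the price of doing better. Up to polynomial factors, violating at most $zk/\gamma$ requirements takes $\exp(\Theta(k(1-z)^2\log(1/z)))$ calls, and violating only $k$ takes $\Theta(1/\gamma)^k$ calls. These results rest on a general characterization of the oracle complexity of reweighting. It also identifies, for monotone outer losses, the best value attainable with subexponentially many calls. Our algorithms concern the training requirements, and we count calls to the learner rather than running time.
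\end{abstract}

\section{Introduction}

It is often easier to list many things that a system should do than to write down one objective that captures them all. Aligned-PAC learning, introduced by Shalev-Shwartz and Shashua~\cite{sss}, builds a theory on this observation. Each requirement is expressed as a \emph{proxy}: a loss function, a distribution over examples, and a threshold that the expected loss should not exceed. A model is judged by the fraction of requirements that it violates. Their \emph{proxy-boosting} algorithm optimizes this objective using only an ordinary learner. It assigns weights to the requirements, trains a model on the weighted loss, adjusts the weights, and eventually returns an ensemble of the trained models. If some hypothesis meets every requirement with a margin, the ensemble meets every training requirement.

The longer the list, however, the less plausible it is that every entry is right. Consider thousands of driving requirements, many of them generated automatically. One may reward imitation of drivers who roll through stop signs, while others demand a full stop. Another may be scored by a faulty simulator. A good driving policy will fail these few requirements, and nothing in their descriptions need reveal which they are. We call them \emph{invalid}.

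The Aligned-PAC objective appears well suited to this situation, since a failed requirement costs one unit however badly it fails. The learner inside proxy-boosting sees a different picture. It minimizes a weighted average of losses, in which one large violation can cancel the small margins of many satisfied requirements. This leads to our question: \emph{how many requirements must a reweighting method give up because a few of them are invalid?} We allow arbitrary rules for choosing the weights, including rules that detect and discard suspicious requirements.

The answer depends on the number of calls to the learner, and we determine this dependence. Suppose that $k$ requirements are invalid and the others can be met with margin $\gamma$. Familiar convex relaxations give up about $k/\gamma$ requirements. We prove that improving this number by any fixed factor takes exponentially many calls in $k$. More precisely, giving up only $zk/\gamma$ requirements takes
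\[
\exp\Bigl(\Theta\bigl(k(1-z)^2\log(1/z)\bigr)\Bigr)
\]
calls, up to polynomial factors, throughout the range $\gamma\leq z\leq1$. At one end, matching the intended hypothesis takes $\Theta(1/\gamma)^k$ calls. At the other, the exponent vanishes like the cube of the improvement $1-z$. Randomized branching, the standard technique for trading approximation against exponential time, gives only the square.

Our approach is to reduce the number of calls to a question about conditioning. Place a prior on the losses of the intended hypothesis. How rare an event must we condition on before the expected losses become acceptable? We show that the answer for the worst prior is the oracle complexity, up to polynomial factors and a small slack. For invalid requirements, this becomes an extremal problem about families of sets, which we solve using stochastic localization and error-correcting codes. The same reduction applies to other versions of the Aligned-PAC objective and shows what reweighting can achieve for each.

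\section{Aligned-PAC with invalid requirements}
\label{sec:model}

We follow the optimization setting of~\cite{sss}. There are $n$ training proxies $(\ell_i,\mathcal D_i,\tau_i)$, with losses and thresholds in $[0,1]$. For $h\in\mathcal H$, write $r_i(h)=\E_{x\sim\mathcal D_i}\ell_i(h,x)$ and $r(h)=(r_1(h),\ldots,r_n(h))$. An \emph{ensemble} $\pi$ is a distribution over finitely many hypotheses, with $r(\pi)=\E_{h\sim\pi}r(h)$. It \emph{violates} proxy $i$ if $r_i(\pi)>\tau_i$. Inequalities between vectors or measures are pointwise, logarithms are natural, and $\Delta_n$ is the probability simplex.

The learner is modeled by an oracle. Given weights $q\in\Delta_n$, it returns $h_q\in\mathcal H$ with
\begin{equation}\label{eq:oracle}
\ip{q}{r(h_q)}\leq\inf_{h\in\mathcal H}\ip{q}{r(h)}+\xi.
\end{equation}
The oracle is \emph{exact} if $\xi=0$. An \emph{outer loop} is any randomized algorithm that calls the oracle with adaptively chosen weights, evaluates the returned hypotheses on fresh examples, and outputs an ensemble of those hypotheses. It has no other access to $\mathcal H$, and its guarantee must hold for every class and every oracle satisfying Equation~\ref{eq:oracle}. Call budgets are deterministic. Proxy-boosting is one such outer loop.

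\begin{definition}[Realizability with invalid requirements]
An instance is \emph{$(k,\gamma)$-realizable} if $\tau_i\geq\gamma$ for all $i$, and there are $h^*\in\mathcal H$ and $B\subseteq[n]$ with $|B|\leq k$ such that
\[
r_i(h^*)\leq\tau_i-\gamma\qquad\text{for every }i\notin B.
\]
\end{definition}
The outer loop knows $k$ and $\gamma$, but not $B$. The condition $\tau_i\geq\gamma$ only excludes proxies that visibly cannot be met with margin $\gamma$, and which can be removed before training. The case $k=0$ is the assumption of~\cite{sss}, under which $O((\gamma-\xi)^{-2}\log(2n))$ calls suffice to satisfy all proxies with constant probability.

Let $T(n,k,s,\gamma)$ be the smallest number of calls to an exact oracle with which some outer loop, on every $(k,\gamma)$-realizable instance, violates at most $s$ proxies with probability at least $1/2$. No guarantee with $s<k$ is possible, since $h^*$ may be the only hypothesis. Our goal is to determine $T$ for $s\geq k$.

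\section{The Oracle Complexity of Reweighting}
\label{sec:general}

It is useful to begin with a more general task. A \emph{promise} is a nonempty finite set $\mathcal A\subseteq[0,1]^n$ together with a known offset $b\in[0,1]^n$. It asserts that
\begin{equation}\label{eq:promise}
r(h^*)-b\leq a^*\qquad\text{for some }h^*\in\mathcal H\text{ and some }a^*\in\mathcal A.
\end{equation}
A \emph{target} is a set $\mathcal C\subseteq\mathbb R^n$ that is closed downward: if $y\in\mathcal C$ and $y'\leq y$, then $y'\in\mathcal C$. The task is to find an ensemble with $r(\pi)-b\in\mathcal C$. The target need not be convex.

\subsection{The conditioning cost}

For a distribution $Q$ on $\mathcal A$, write $m(Q)=\E_{a\sim Q}a$. For a prior $P$ on $\mathcal A$ and $M\geq1$, define
\[
K_M(P)=\{m(Q):Q\text{ is a distribution with }Q\leq MP\}.
\]
These are the means obtainable by conditioning $P$ on a possibly randomized event of probability at least $1/M$. The set is compact and convex, and it grows with $M$. In statistics it is known as a zonoid trimmed region~\cite{koshevoy}.

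\begin{definition}[Conditioning cost]
The conditioning cost of reaching $\mathcal C$ from $\mathcal A$ is
\[
\kappa(\mathcal A,\mathcal C)=\sup_P\ \inf\{M\geq1:K_M(P)\cap\mathcal C\neq\emptyset\},
\]
where the supremum is over all distributions on $\mathcal A$ and $\inf\emptyset=\infty$.
\end{definition}

\subsection{A lower bound for every outer loop}

Suppose that $K_M(P)$ misses the target. Draw the losses of $h^*$ from $P$, and add to the class one decoy hypothesis for each point of $K_M(P)$. Under any fixed weighting, $h^*$ beats the best decoy with probability less than $1/M$. An exact oracle can therefore return decoys for about $M$ calls. Since the decoys form a convex set, mixing them does not help.

\begin{theorem}[Conditioning cost is necessary]\label{thm:general-lower}
Suppose that an outer loop makes at most $T$ calls to an exact oracle and, on every instance satisfying Equation~\ref{eq:promise} with $b=0$, outputs $\pi$ with $r(\pi)\in\mathcal C$ with probability at least $p>0$. Then $T\geq p\,\kappa(\mathcal A,\mathcal C)$.
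\end{theorem}

The proof is in Appendix~\ref{app:general}. Its losses are deterministic, so the bound is unaffected by the number of examples or by reweighting examples within a proxy. It also holds if negative weights are allowed.

\subsection{Proxy-boosting with elimination}

Conversely, an outer loop can use the conditioning to choose its thresholds. It keeps a set $\mathcal V$ of candidates for $a^*$, initially $\mathcal A$, and repeats the following phase. Here $\kappa=\kappa(\mathcal A,\mathcal C)$ and $\sigma\in(0,1]$ is a slack parameter.
\begin{enumerate}
\item Let $P$ be uniform on $\mathcal V$. Choose $Q\leq2\kappa P$ such that $y=m(Q)$ belongs to $\mathcal C$.
\item Starting from uniform weights $q$, run $R=\lceil72\sigma^{-2}\log(2n)\rceil$ rounds. In each round, obtain $h_q$, estimate $r(h_q)$ by $\widehat r$ using fresh examples, and set $\widehat v=\widehat r-b-y$.
\begin{enumerate}
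\item If $\ip q{\widehat v}>\xi+\sigma/2$, remove from $\mathcal V$ every $a$ with $\ip q{a-y}\leq\sigma/4$, and start a new phase.
\item Otherwise, multiply each $q_i$ by $\exp(\sigma\widehat v_i/9)$ and normalize.
\end{enumerate}
\item If all $R$ rounds are completed, return the uniform ensemble of their hypotheses.
\end{enumerate}
A completed phase is a successful run of proxy-boosting with thresholds $b+y$. An interrupted phase finds weights under which no hypothesis is nearly as good as $y$. Because $y$ is an average of candidates under $Q$, this refutes a fraction of order $\sigma/\kappa$ of all remaining candidates.

\begin{theorem}[Conditioning cost is sufficient]\label{thm:general-upper}
Assume Equations~\ref{eq:oracle} and~\ref{eq:promise} and $\kappa<\infty$. For $\sigma\in(0,1]$ and $\delta\in(0,1)$, proxy-boosting with elimination, run with a budget of
\[
T=O\bigl(\kappa\,\sigma^{-3}\log(2|\mathcal A|)\log(2n)\bigr)
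\]
calls, returns an ensemble satisfying $r(\pi)-b-(\xi+\sigma)\mathbf 1\in\mathcal C$ with probability at least $1-\delta$. After each call it draws $O(\sigma^{-2}\log(2nT/\delta))$ examples per proxy.
\end{theorem}

Appendix~\ref{app:general} gives the proof. The two theorems remove the oracle from the problem, and it remains to compute $\kappa$.

\section{Trading Oracle Calls for Satisfied Requirements}
\label{sec:tradeoff}

For a $(k,\gamma)$-realizable instance, take $b_i=\tau_i-\gamma$. Then $r(h^*)-b\leq\mathbf 1_B$, and an ensemble violates proxy $i$ exactly when $r_i(\pi)-b_i>\gamma$. We therefore define
\[
\mathcal A_k=\{\mathbf 1_B:B\subseteq[n],\ |B|\leq k\},
\qquad
\mathcal C_{s,\theta}=\bigl\{y:|\{i:y_i>\theta\}|\leq s\bigr\},
\]
and write $\kappa_\theta=\kappa(\mathcal A_k,\mathcal C_{s,\theta})$. We identify sets with their indicator vectors, and call $i$ \emph{heavy} under $Q$ if $m_i(Q)=Q(i\in B)>\theta$.

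The question is now combinatorial. Given any distribution over sets of size at most $k$, how rare an event must we condition on to leave at most $s$ heavy elements? If $s\geq k/\theta$, no conditioning is needed, because the coordinates of $m(P)$ sum to at most $k$. For smaller $s$, the answer is governed by
\[
z=\frac{\theta s}{k},\qquad \psi(z)=(1-z)^2\log\frac1z.
\]

\subsection{Two ways to reduce the heavy elements}

The first method discards elements at random. Unless the target has been reached, there are weights that place more than $\theta$ of their mass on $B$ for almost every $B$. We sample an element from these weights, discard it, and repeat. After $s$ steps we have discarded all of $B$ with probability at least about $z^k$. Near $z=1$, even the exact binomial tail in this argument has exponent of order $k(1-z)^2$.

The second method is better in that range. Write $\beta=1-z$. In the difficult case, most heavy elements exceed $\theta$ by a factor of only $1+O(\beta)$. It suffices to push a fraction of order $\beta$ of them just below $\theta$, where they hold mass without being counted. These elements have total mass of order $\beta k$. If they were independent, reducing that mass by a relative amount $\beta$ would cost $\exp(\Theta(\beta^2\cdot\beta k))$.

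The difficulty is that the prior is arbitrary. Conditioning one element downward may push others upward, or may concentrate the whole decrease on a few elements. We apply a long sequence of small random tilts, each adapted to the current covariance, so that all the selected means move at comparable speeds. This achieves the exponent of the independent case, up to a constant, whatever the correlations are.

\begin{theorem}[Upper bounds on the conditioning cost]\label{thm:sets-upper}
Let $0<\theta\leq1/8$, let $k,s$ be integers with $1\leq k\leq s\leq k/\theta$, and put $z=\theta s/k$. For every $n$,
\begin{enumerate}
\item[(a)] $\kappa_\theta\leq(s+1)^2z^{-k}$;
\item[(b)] if $z\geq1/4$, then $\kappa_\theta\leq(k/\theta)^C\exp\bigl(Ck(1-z)^3\bigr)$, where $C$ is a universal constant.
\end{enumerate}
\end{theorem}

Appendix~\ref{app:sets-upper} proves both bounds.

\subsection{Matching lower bounds}

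A uniformly random $k$-subset of a suitably sized ground set matches these exponents up to a constant factor. For small $z$, it even gives the right leading term $k\log(1/z)$, but loses a factor $\log(1/z)$ in the base of the exponential. The reason is that one need only locate most of $B$, as the remaining elements are then spread too thinly to be heavy.

In the central case $s=k$, we remove this loss with a different prior. Each element of $B$ is described by a string of digits, and the $j$th digits of all $k$ elements form a codeword of relative distance about $2^{-j}$. Locating most of $B$ then decodes the next digit of every element. This confines the remaining elements to a smaller set, where they would be heavy unless still more of $B$ is located. The process continues until all of $B$ is determined.

\begin{theorem}[Lower bounds on the conditioning cost]\label{thm:sets-lower}
Under the assumptions of Theorem~\ref{thm:sets-upper}, suppose also that $n\geq k/\theta$. Then
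\begin{enumerate}
\item[(a)] $\log\kappa_\theta\geq k\psi(z)/200-1$;
\item[(b)] if $z\leq2^{-8}$, then $\kappa_\theta\geq\bigl(15z\log(1/z)\bigr)^{-k}$;
\item[(c)] if $s=k$, then $\kappa_\theta\geq\sqrt\theta\,(1100\,\theta)^{-k}$.
\end{enumerate}
\end{theorem}

The two priors are analyzed in Appendix~\ref{app:sets-lower}.

\subsection{The optimal trade-off}

Combining these estimates with Section~\ref{sec:general} answers our question.

\begin{theorem}[The price of invalid requirements]\label{thm:main}
There is a universal constant $C$ with the following property. Let $0<\gamma\leq1/8$, and let $n,k,s$ be integers with $1\leq k\leq s\leq k/\gamma\leq n$. Put $z=\gamma s/k$ and $\Lambda=(k/\gamma)^C\log^2n$. Then
\[
\tfrac16\,e^{k\psi(z)/200}\ \leq\ T(n,k,s,\gamma)\ \leq\ \Lambda\min\bigl\{e^{Ck\psi(z)},\,z^{-k}\bigr\}.
\]
If $z\leq2^{-8}$, then also $T(n,k,s,\gamma)\geq\frac12(15z\log(1/z))^{-k}$. For $s=k$,
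\[
\tfrac12\sqrt\gamma\,(1100\,\gamma)^{-k}\ \leq\ T(n,k,k,\gamma)\ \leq\ \Lambda\gamma^{-k}.
\]
The upper bounds hold with any success probability $1-\delta$, which affects only the number of examples. They remain valid for an oracle with error $\xi<\gamma$ when $\gamma$ is replaced by $\rho=\gamma-\xi$ in the bounds, in $z$ and $\Lambda$, and in the range of $s$.
\end{theorem}

The proof is in Appendix~\ref{app:main}. At $s=\lfloor k/\gamma\rfloor$, polynomially many calls suffice, and $e^{o(k)}$ calls cannot improve this guarantee by any fixed factor. Thus each invalid requirement costs $1/\gamma$ requirements in the worst case. The theorem also gives the second-order term. If a budget $T$ is such that $\log T$ lies between a sufficiently large multiple of $\log\Lambda$ and $k$, the best guarantee is
\[
s=\frac1\gamma\Bigl(k-\Theta\bigl(k^{2/3}\log^{1/3}T\bigr)\Bigr).
\]

The lower bounds apply to the population objective of~\cite{sss} as well: take the proxy distribution to be uniform on the $n$ proxies and reveal all of them. For example, fix $\gamma$ and let $k=\gamma n$. One hypothesis then satisfies a $1-\gamma$ fraction of the population with margin $\gamma$. Nevertheless, guaranteeing even one percent of the population takes exponentially many calls in $k$.

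\section{General Outer Losses}
\label{sec:outer}

The general Aligned-PAC objective applies an outer loss $L$ to each expected loss and threshold. Consider a common threshold $\tau$, and assume that $f(u)=L(u,\tau)$ is a nondecreasing, left-continuous function from $\mathbb R$ to $[0,1]$. This includes the pass/fail loss and the squared violation, the latter clipped outside the range of possible losses.

Say that an instance has \emph{profile} $\mu$ if the $n$ expected losses of some hypothesis have empirical distribution $\mu$. The outer loop is told $\mu$, but not which proxy has which loss. That hypothesis has objective value $\int f\,d\mu$. An adversary can, however, divide the proxies into groups and offer decoys whose losses are close to the group averages. This suggests the quantity
\[
V_f(\mu)=\sup\ \E f\bigl(\E[U\mid W]\bigr),
\]
where the supremum is over pairs $(U,W)$ with $U\sim\mu$ and $W$ finitely valued. It turns out that averaging within groups is the only obstruction.

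\begin{theorem}[The value attainable by reweighting]\label{thm:outer}
Let $\mu$ be a finitely supported distribution on $[0,1]$ with rational masses.
\begin{enumerate}
\item[(a)] For $\sigma\in(0,1]$ and $\delta\in(0,1)$, an outer loop with $O(n\sigma^{-3}\log^2(2n))$ calls achieves
\[
\frac1n\sum_{i=1}^nf\bigl(r_i(\pi)-\xi-\sigma\bigr)\leq V_f(\mu)
\]
with probability at least $1-\delta$ on every instance with profile $\mu$.
\item[(b)] For every $v<V_f(\mu)$ there is $c>0$ such that, for infinitely many $n$, achieving $\frac1n\sum_if(r_i(\pi))\leq v$ with probability $1/2$ on every instance with profile $\mu$ requires at least $\frac12e^{cn}$ calls to an exact oracle.
\end{enumerate}
\end{theorem}

Appendix~\ref{app:outer} derives this from Theorems~\ref{thm:general-lower} and~\ref{thm:general-upper}. If $f$ is convex on $[0,1]$, Jensen's inequality gives $V_f(\mu)=\int f\,d\mu$. Otherwise, a constant $W$ gives $V_f(\mu)>\int f\,d\mu$ for some two-point $\mu$. Up to the slack $\sigma$, convex outer losses are therefore exactly those for which subexponentially many exact calls always match the promised hypothesis. For the pass/fail loss, $V_f(\mu)$ is the supremum of the probabilities of randomized events on which $U$ has conditional mean above $\tau$. This is the buffered failure probability of reliability engineering~\cite{rockafellar}.

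\section{Related Work}
\label{sec:related}

\paragraph{Proxy-boosting and learning across distributions.}
The framework, the oracle, and the realizable guarantee are due to Shalev-Shwartz and Shashua~\cite{sss}. Each phase of our algorithm uses the same multiplicative-weights method~\cite{arora}. Klein and Young~\cite{klein} prove iteration lower bounds for such oracles when all constraints must be met approximately, and multi-distribution learning also controls the worst of several losses~\cite{zhang}. Those targets are convex. Qiao~\cite{qiao} studies collaborative learning with adversarial participants, where each participant may receive a separate classifier and the resource is samples. Agnostic boosting~\cite{dacunha} competes with the best classifier by voting on predictions. The ensembles considered here only average losses.

\paragraph{Convex relaxations.}
A loss of order $1/\gamma$ per outlier is familiar from smooth boosting~\cite{servedio}, and our endpoint $s\approx k/\gamma$ can be obtained from the conditional-value-at-risk relaxation of chance constraints. That relaxation is known to be best within a natural family of convex approximations~\cite{nemirovski}. For halfspaces, Ben-David et al.~\cite{bendavid} prove a lower bound of order $1/\gamma$ for convex surrogate losses, and Daniely et al.~\cite{daniely} obtain comparable bounds for kernel methods. These results restrict the form of the objective being minimized. We restrict access to the hypothesis class and allow any outer loop. The quantity $V_f$ is the value of a Bayesian persuasion problem, whose dual description through convex majorants is developed by Dworczak and Martini~\cite{dworczak}. Hiding a good solution behind its average is also the idea of the symmetry gap~\cite{vondrak}.

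\paragraph{Parameterized approximation.}
The closest trade-offs come from randomized branching for deletion problems~\cite{kulik,esmer}. If a sampling step hits the optimum with probability $\theta$, Esmer and Kulik~\cite[Lemma~3.3]{esmer} find a solution of size $s$ with exponent $s\kl(k/s,\theta)$, where $\kl$ is binary relative entropy. Theorem~\ref{thm:sets-upper}(a) adapts their argument. That exponent is quadratic in $1-z$ near $z=1$, and Theorem~\ref{thm:sets-upper}(b) improves it to the optimal cubic order in our model. Tight exponential oracle bounds are known for monotone subset problems with a different kind of oracle~\cite{repurposing}.

\paragraph{Depth and query complexity.}
Basu and Oertel~\cite{basu} minimize a convex function over a nonconvex set by querying points of large halfspace depth, and show that this is nearly optimal among cutting-plane methods in several cases. Our elimination step is in the same spirit, as is the halving argument of Heged\H{u}s~\cite{hegedus} for exact learning. For a weighted-learning oracle, the depth region can itself serve as the adversary's hypothesis class. This is what makes the bound tight for every promise and target.

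\paragraph{Localization and codes.}
The tilting process is a discrete, regularized form of Eldan's entropy-efficient stochastic localization~\cite{eldan}, from which we take the normalization by the inverse square root of the covariance. We use it to move many marginals downward while bounding the density. For independent coordinates, Chang's inequality limits how far conditioning can move the marginals~\cite{impagliazzo}, and our use of the process gives a converse without independence. The prior for $s=k$ is a multilevel code~\cite{imai} built from Gilbert--Varshamov codes.

\section{Discussion and Open Problems}

The pass/fail objective charges one unit for an invalid requirement, but reweighting with subexponentially many calls pays $1/\gamma$ in the worst case. The margin thus has a second role. Besides setting the speed of proxy-boosting, it sets the tolerance to errors in the specification: to guarantee failure rate $\epsilon$, the fraction of invalid requirements must be at most about $\epsilon\gamma$. Checking a generated requirement before training can therefore be worth many satisfied requirements afterward.

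\paragraph{Sharper exponents.}
We have not optimized the constants, and the one in the cubic upper bound is very large. For small $z$, the base of the exponential is known up to a constant when $s=k$, and up to a factor of order $\log(1/z)$ in general. We do not know whether the coding construction removes this factor when $s$ is much larger than $k$.

\paragraph{Computation in the outer loop.}
The elimination algorithm may store about $n^k$ candidates. It remains open whether the cubic exponent can be attained with running time comparable to the number of calls.

\paragraph{Beyond the oracle.}
The lower bounds use adversarial classes. They do not cover methods that differentiate a nonconvex outer loss through the model, or that combine predictions nonlinearly. It would be useful to know which properties of practical models allow such methods to pay less for an invalid requirement. As in~\cite{sss}, extending the upper bounds to unseen proxies also needs a separate generalization argument.

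\appendix
\section{Analysis of the Conditioning Cost}
\label{app:general}

\begin{lemma}[Few candidates beat the best decoy]\label{lem:tail}
For every prior $P$, every $M\geq1$, and every $q\in\mathbb R^n$,
\[
P\Bigl(\ip qa<\min_{y\in K_M(P)}\ip qy\Bigr)<\frac1M.
\]
\end{lemma}
\begin{proof}
Otherwise, conditioning on this event gives a distribution $Q\leq MP$. Its mean belongs to $K_M(P)$, yet $\ip q{m(Q)}$ is smaller than the minimum over that set.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general-lower}]
An ensemble requires at least one call, so assume $\kappa>1$. Fix $1\leq M<\kappa$ and a prior $P$ for which $K=K_M(P)$ is disjoint from $\mathcal C$. Let hypotheses be vectors in $[0,1]^n$, with losses $\ell_i(h,x)=h_i$. Draw $a^*\sim P$ and set $\mathcal H=K\cup\{a^*\}$. Every such instance satisfies the promise.

For each $q$, fix a minimizer $y_q$ of $\ip q\cdot$ over $K$, without reference to $a^*$. The oracle returns $a^*$ if $\ip q{a^*}<\ip q{y_q}$, and returns $y_q$ otherwise. This oracle is exact.

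Fix the randomness of the outer loop and its examples. Consider its first $T$ queries when every query $q$ is answered by $y_q$. These queries do not depend on $a^*$. By Lemma~\ref{lem:tail} and a union bound, the actual oracle gives the same answers with probability at least $1-T/M$. In that case all returned hypotheses lie in $K$, so $r(\pi)\in K$ by convexity and the outer loop fails. Hence $p\leq T/M$. Let $M$ increase to $\kappa$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general-upper}]
Set $T=R\,(1+\lceil10\kappa\sigma^{-1}\log|\mathcal A|\rceil)$. If the budget is exhausted or $\mathcal V$ becomes empty before a phase is completed, return any hypothesis obtained so far. Use $\lceil32\sigma^{-2}\log(2nT/\delta)\rceil$ examples per proxy for each estimate. By Hoeffding's inequality, with probability at least $1-\delta$ all estimates are within $\sigma/8$ of the true values. We work on this event. The distribution $Q$ in Step~1 exists by the definition of $\kappa$.

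\emph{Interrupted phases.} Equations~\ref{eq:oracle} and~\ref{eq:promise} give
\[
\ip q{\widehat v}\leq\ip q{a^*-y}+\xi+\sigma/8.
\]
An interruption therefore implies $\ip q{a^*-y}>3\sigma/8$, so $a^*$ is never removed. Under $Q$, the nonnegative variable $\ip qa$ has mean $u=\ip qy\leq1$. Markov's inequality gives
\[
Q\bigl(\ip qa>u+\sigma/4\bigr)\leq\frac u{u+\sigma/4}\leq\frac1{1+\sigma/4}\leq1-\frac\sigma5.
\]
The removed candidates have $Q$-mass at least $\sigma/5$. Since $Q\leq2\kappa P$, they form at least a fraction $\sigma/(10\kappa)$ of $\mathcal V$. As $\mathcal V$ stays nonempty, at most $10\kappa\sigma^{-1}\log|\mathcal A|$ phases are interrupted. Some phase is thus completed within the budget.

\emph{The completed phase.} Let $\eta=\sigma/9$, and denote the weights and estimated violations in round $t$ by $q^{(t)}$ and $\widehat v^{(t)}$. Put $Z_t=\sum_i\exp(\eta\sum_{j<t}\widehat v_i^{(j)})$. The entries of $\widehat v^{(t)}$ lie in $[-2,1]$, so Hoeffding's lemma yields
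\[
\log\frac{Z_{t+1}}{Z_t}\leq\eta\ip{q^{(t)}}{\widehat v^{(t)}}+\frac{9\eta^2}8
\leq\eta\Bigl(\xi+\frac\sigma2+\frac\sigma8\Bigr).
\]
Sum over $t=1,\ldots,R$ and use $Z_1=n$. For every $i$,
\[
\frac1R\sum_{t=1}^R\widehat v_i^{(t)}\leq\xi+\frac{5\sigma}8+\frac{\log n}{\eta R}\leq\xi+\frac{3\sigma}4.
\]
Adding the estimation error gives $r(\pi)-b-(\xi+\sigma)\mathbf 1\leq y$. The claim follows because $y\in\mathcal C$ and $\mathcal C$ is closed downward.
\end{proof}

\section{Upper Bounds for Set Families}
\label{app:sets-upper}

\begin{proof}[Proof of Theorem~\ref{thm:sets-upper}(a)]
Let $p=\mathbb P(\operatorname{Bin}(s,\theta)\geq k)$ and $M=(s+1)/p$. Suppose that $K=K_M(P)$ misses $\mathcal C_{s,\theta}$ for some prior $P$. Then $n>s$. For each $S\subseteq[n]$ with $|S|\leq s$, compactness gives $\min_{y\in K}\max_{i\notin S}y_i>\theta$. By the minimax theorem, there is $q_S\in\Delta_n$, vanishing on $S$, with $\min_{y\in K}\ip{q_S}y>\theta$. Writing $q_S(B)=\sum_{i\in B}(q_S)_i$, Lemma~\ref{lem:tail} gives $P(q_S(B)\leq\theta)<1/M$.

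Construct a random chain, independently of $B\sim P$. Start with $S_0=\emptyset$ and, for $j=0,\ldots,s-1$, draw $i_j\sim q_{S_j}$ and set $S_{j+1}=S_j\cup\{i_j\}$. Let $E$ be the event that $q_{S_j}(B)\leq\theta$ for some $0\leq j\leq s$. Conditioning on the chain shows that $\mathbb P(E)<(s+1)/M=p$.

Now condition on $B$ instead. We may generate the chain using independent uniform variables $U_j\in(0,1)$, so that $i_j\in B$ exactly when $U_j\leq q_{S_j}(B)$. Suppose that at least $k$ of these $s$ variables are at most $\theta$. If $E$ failed, each of them would add a new element of $B$ to the chain. Then $B\subseteq S_s$ and $q_{S_s}(B)=0$, so $E$ holds after all. Thus $\mathbb P(E)\geq p$, a contradiction.

It follows that $\kappa_\theta\leq(s+1)/p$. Finally, $\theta=zk/s\leq k/s$, and $k$ is a mode of $\operatorname{Bin}(s,k/s)$. With the convention $0^0=1$,
\[
p\geq\binom sk\theta^k(1-\theta)^{s-k}
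\geq z^k\binom sk\Bigl(\frac ks\Bigr)^k\Bigl(1-\frac ks\Bigr)^{s-k}
\geq\frac{z^k}{s+1}.\qedhere
\]
\end{proof}

\paragraph{Moving many marginals at once.}
The next lemma is the main step toward the cubic bound. It makes no assumption about dependence between coordinates.

\begin{lemma}[Random tilting]\label{lem:tilt}
Let $0<\theta\leq1/8$ and $0<D\leq\theta/4$. Let $P$ be a distribution on $\{0,1\}^n$, and let $G$ be a set of $g\geq1$ coordinates with $m_i(P)\in[\theta,2\theta]$. There is a random distribution $\widetilde P=FP$ such that
\begin{enumerate}
\item[(i)] $\mathbb P\bigl(m_i(\widetilde P)\leq m_i(P)-D/8\bigr)\geq2^{-12}$ for every $i\in G$;
\item[(ii)] $\E F(a)^2\leq\exp\bigl(\lambda(\sum_{i\in G}a_i+\theta g)\bigr)$ for every $a$ in the support of $P$, where $\lambda=128D^2/\theta^2$.
\end{enumerate}
\end{lemma}
\begin{proof}
\emph{The process.} Choose an integer $R$ and a step size $\eta>0$ such that
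\[
R\eta^2=\frac{32D^2}\theta,\qquad\frac{2\eta g}{\sqrt\theta}\leq D.
\]
This is possible by taking $R$ large. Set $P_0=P$. Given $P_t$, define
\[
Y_{t,i}=m_i(P_t)-m_i(P),\qquad J_t=\{i\in G:|Y_{t,i}|<D\}.
\]
Let $\Sigma_t$ be the covariance matrix of $(a_i)_{i\in J_t}$ under $P_t$. Draw a fresh uniform sign vector $\zeta_t\in\{-1,1\}^{J_t}$ and put
\[
u_t(a)=\Bigl(\Sigma_t+\frac\theta4I\Bigr)^{-1/2}\bigl(a-m(P_t)\bigr)_{J_t},
\qquad
P_{t+1}(a)=P_t(a)\bigl(1+\eta\ip{\zeta_t}{u_t(a)}\bigr).
\]
If $J_t$ is empty, the distribution is unchanged. Since $\|u_t(a)\|^2\leq4g/\theta$, we have $|\eta\ip{\zeta_t}{u_t(a)}|\leq D<1$. Also, $u_t$ has mean zero under $P_t$. Hence $P_{t+1}$ is a distribution. We take $\widetilde P=P_R$.

For $i\in J_t$, the mean $m_i(P_t)$ lies in $[3\theta/4,9\theta/4]$. Using $\theta\leq1/8$, we obtain
\begin{equation}\label{eq:active}
m_i(P_t)^2\leq\theta,\qquad
(\Sigma_t)_{ii}=m_i(P_t)\bigl(1-m_i(P_t)\bigr)\geq\frac{3\theta}4\cdot\frac{23}{32}\geq\frac\theta2.
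\end{equation}

\emph{The density.} Write $F_t=P_t/P$ on the support of $P$. Conditional on the past, the expectation of $F_{t+1}(a)^2$ is $F_t(a)^2(1+\eta^2\|u_t(a)\|^2)$. By Equation~\ref{eq:active},
\[
\|u_t(a)\|^2\leq\frac4\theta\sum_{i\in J_t}\bigl(a_i+m_i(P_t)^2\bigr)
\leq\frac4\theta\Bigl(\sum_{i\in G}a_i+\theta g\Bigr).
\]
Iterating over $R$ steps proves (ii), since $4R\eta^2/\theta=\lambda$.

\emph{The speed of one marginal.} Fix $i\in G$ and write $Y_t=Y_{t,i}$. This is a martingale with increments of absolute value at most $D$. Its increment is $\eta\ip{\zeta_t}{c_t}$, where $c_t=\operatorname{Cov}_{P_t}(a_i,u_t(a))$, so the conditional variance of the increment is $\eta^2\|c_t\|^2$. The covariance matrix of $u_t$ is at most the identity. Cauchy--Schwarz therefore gives
\begin{equation}\label{eq:speed-upper}
\|c_t\|^2\leq\operatorname{Var}_{P_t}(a_i)\leq m_i(P_t),
\end{equation}
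whether or not $i\in J_t$. If $i\in J_t$, then $c_t=(\Sigma_t+\frac\theta4I)^{-1/2}\Sigma_te_i$, where $e_i$ is the $i$th unit vector. Apply $x^2/(x+\theta/4)\geq x-\theta/4$ to the eigenvalues of $\Sigma_t$ and use Equation~\ref{eq:active} to get
\begin{equation}\label{eq:speed-lower}
\|c_t\|^2\geq(\Sigma_t)_{ii}-\frac\theta4\geq\frac\theta4.
\end{equation}

\emph{A downward move.} Let $\nu$ be the first time at which $|Y_t|\geq D$, with $\nu=\infty$ if there is none. Then $|Y_{\nu\wedge R}|\leq2D$, and Equation~\ref{eq:speed-lower} applies for $t<\nu\wedge R$. Thus
\[
4D^2\geq\E Y_{\nu\wedge R}^2\geq\frac{\eta^2\theta}4\E[\nu\wedge R]\geq8D^2\,\mathbb P(\nu>R).
\]
So $\mathbb P(\nu\leq R)\geq1/2$. Since $|Y_t|$ is a submartingale, $\E|Y_R|\geq\E|Y_{\nu\wedge R}|\geq D/2$. As $\E Y_R=0$, it follows that $\E\max\{-Y_R,0\}\geq D/4$. On the other hand, Equation~\ref{eq:speed-upper} and $\E m_i(P_t)=m_i(P)\leq2\theta$ give $\E Y_R^2\leq2\theta R\eta^2=64D^2$. By Cauchy--Schwarz,
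\[
\frac D4\leq\frac D8+8D\sqrt{\mathbb P(Y_R\leq-D/8)},
\]
which proves (i).
\end{proof}

Here and below we use \emph{Hoeffding's comparison theorem}~\cite[Theorem~4]{hoeffding}. If $X$ and $X'$ are sums of the same number of draws from a finite population of real numbers, without and with replacement respectively, then $\E\phi(X)\leq\E\phi(X')$ for every continuous convex $\phi$.

\begin{proof}[Proof of Theorem~\ref{thm:sets-upper}(b)]
Put $\beta=1-z$. If $2^{-16}<\beta\leq3/4$, then $\log(1/z)\leq4\beta\leq2^{34}\beta^3$ and part (a) suffices. Assume $\beta\leq2^{-16}$, and fix a prior $P$. We may assume that at least $s+1$ elements are heavy under $P$, since otherwise no conditioning is needed. Then $(s+1)\theta<k$, which means
\begin{equation}\label{eq:beta-large}
\beta k/\theta>1.
\end{equation}

\emph{Choosing the coordinates.} The total excess of the heavy means over $\theta$ is at most $k-s\theta=\beta k$. At most $k/(4\theta)$ of them can exceed $\theta(1+4\beta)$. Hence the set
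\[
H=\{i:\theta<m_i(P)\leq\theta(1+4\beta)\}
\]
has size at least $s-k/(4\theta)\geq k/(2\theta)$. Let $g=\lceil2^{14}\beta k/\theta\rceil$. Equation~\ref{eq:beta-large} gives $g\leq2^{15}\beta k/\theta\leq|H|$. Draw a uniformly random $g$-subset $G$ of $H$, and apply Lemma~\ref{lem:tilt} with $D=80\beta\theta$. For this choice, $\lambda\leq2^{20}\beta^2\leq1$.

\emph{Choosing an outcome.} For fixed $a\in\mathcal A_k$, the fraction of ones on $H$ is at most $2\theta$. Hoeffding's comparison theorem gives
\[
\E_G\exp\Bigl(\lambda\sum_{i\in G}a_i\Bigr)\leq\exp\bigl(2\theta g(e^\lambda-1)\bigr)\leq e^{4\lambda\theta g}.
\]
Averaging over both $G$ and the tilts, part (ii) of the lemma yields
\[
\E\sum_aP(a)F(a)^2\leq e^{5\lambda\theta g}\leq\chi,\qquad\text{where }\chi=\exp(2^{38}\beta^3k).
\]
This sum exceeds $2^{14}\chi$ with probability at most $2^{-14}$. Let $W$ be the set of $i\in G$ whose mean drops by at least $D/8=10\beta\theta$. By part (i), $\E|W|\geq2^{-12}g$. Since $|W|\leq g$, we have $|W|\geq2^{-13}g$ with probability at least $2^{-13}$. We may therefore fix an outcome for which
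\[
\E_{a\sim\widetilde P}F(a)\leq2^{14}\chi,\qquad
|W|\geq\frac{2\beta k}\theta,\qquad
m_i(\widetilde P)\leq\theta(1-6\beta)\quad(i\in W).
\]

\emph{Bounding the density.} Set $M=2^{14}\chi/\beta$. Markov's inequality gives $\widetilde P(F>M)\leq\beta$. Let $Q'$ be $\widetilde P$ conditioned on $F\leq M$. Then $Q'\leq2MP$, and for $i\in W$,
\[
m_i(Q')\leq\frac{\theta(1-6\beta)}{1-\beta}\leq\theta(1-4\beta).
\]

\emph{Counting heavy elements.} Let $Q=(P+Q')/2$, so that $Q\leq2MP$. Every $i\in W$ has $m_i(Q)\in[\theta/2,\theta]$. These elements are not heavy, and their means sum to at least $\beta k$. All other means therefore sum to at most $(1-\beta)k=\theta s$, so at most $s$ elements are heavy. Using Equation~\ref{eq:beta-large},
\[
\kappa_\theta\leq2^{15}\,\frac k\theta\,\exp(2^{38}\beta^3k).
\]
Since $k/\theta\geq8$, this has the stated form.
\end{proof}

\section{Lower Bounds for Set Families}
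\label{app:sets-lower}

Write $\kl(u,p)=u\log\frac up+(1-u)\log\frac{1-u}{1-p}$. For $0<u\leq p<1$,
\begin{equation}\label{eq:kl}
\kl(u,p)\geq\frac{(p-u)^2}{2p},\qquad
\kl(u,p)\geq(1-u)\log\frac1{1-p}-\log2.
\end{equation}
The first inequality holds because the second derivative in $u$ is at least $1/p$ on $(0,p]$. The second holds because binary entropy is at most $\log2$.

\begin{proof}[Proof of Theorem~\ref{thm:sets-lower}(a) and (b)]
Take an integer $N$ with $s<N\leq k/\theta$, and let $P$ be uniform on the $k$-subsets of $[N]$. Put
\[
w=\frac{\theta N}k\in(z,1],\qquad u=w-z,\qquad p=1-\frac sN=1-\frac zw.
\]
Note that $u=wp\leq p$. Suppose that $Q\leq MP$ has at most $s$ heavy elements. Choose a set $G\subseteq[N]$ of $N-s$ elements that are not heavy, and let $X=|B\cap G|$. Then $\E_QX\leq\theta(N-s)=ku$. Under $P$, the variable $X$ counts successes in $k$ draws without replacement from a population with success fraction $p$. For $t\geq0$, Jensen's inequality and Hoeffding's comparison theorem give
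\[
e^{-tku}\leq\E_Qe^{-tX}\leq M\E_Pe^{-tX}\leq M(1-p+pe^{-t})^k.
\]
Optimizing over $t$ gives $\log M\geq k\kl(u,p)$. By Equation~\ref{eq:kl},
\begin{equation}\label{eq:two-bounds}
\frac{\log\kappa_\theta}k\geq\max\Bigl\{\frac{u(1-w)^2}2,\ (1-u)\log\frac wz-\log2\Bigr\}.
\end{equation}

For (a), put $\beta=1-z$. The ratio $\log(1/z)/(1-z)$ is decreasing, so $\psi(z)\leq6\beta^3$ whenever $z\geq2^{-8}$. If $\beta k/\theta<2$, then $\beta k<1/4$ and $k\psi(z)<1$, and the claim follows from $\kappa_\theta\geq1$. Otherwise take $N=s+\lfloor\beta k/(2\theta)\rfloor$. Then
\[
\beta/4\leq u\leq\beta/2,\qquad1-w\geq\beta/2,\qquad w\geq1/4.
\]
For $z\geq2^{-8}$, the first term in Equation~\ref{eq:two-bounds} is at least $\beta^3/32\geq\psi(z)/192$. For $z<2^{-8}$, the second is at least $\frac12\log\frac1{16z}\geq\frac14\log\frac1z\geq\psi(z)/4$.

For (b), put $l=\log(1/z)$ and take $N=\lceil k/(\theta l)\rceil$. Since $\theta/k\leq z<1/l$ and $l>2$, we have $w\in[1/l,2/l]\subseteq(z,1]$. The second term in Equation~\ref{eq:two-bounds} is at least
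\[
(1-2/l)(l-\log l)-\log2\geq l-\log l-\log(2e^2).
\]
The claim follows from $2e^2<15$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sets-lower}(c)]
The bound is below one if $\theta>1/32$. Otherwise, let $d=4^J$ be the largest power of four with $d\leq1/(8\theta)$. Then $J\geq1$ and $d>1/(32\theta)$. Identify $kd\leq n$ of the coordinates with $[k]\times[4]^J$, viewed as $k$ blocks of size $d$.

\emph{The prior.} For $j=1,\ldots,J$, let $\Gamma_j\subseteq[4]^k$ be a maximal set of words with pairwise Hamming distance greater than $2^{-j}k$. The balls of radius $2^{-j}k$ around its words cover $[4]^k$. For $0<\alpha\leq1$, a ball of radius $\alpha k$ has size
\[
\sum_{i\leq\alpha k}\binom ki3^i\leq(3/\alpha)^{\alpha k}(1+\alpha)^k\leq(3e/\alpha)^{\alpha k}.
\]
Each tuple $(c_1,\ldots,c_J)\in\Gamma_1\times\cdots\times\Gamma_J$ defines a distinct set
\[
B=\bigl\{\bigl(i,(c_1(i),\ldots,c_J(i))\bigr):i\in[k]\bigr\},
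\]
with one element in each block. Let $\mathcal F$ be this family and let $P$ be uniform on it. Since $\sum_j2^{-j}\leq1$ and $\sum_jj2^{-j}\leq2$,
\[
|\mathcal F|\geq d^k\prod_{j=1}^J(3e\,2^j)^{-2^{-j}k}\geq\Bigl(\frac d{12e}\Bigr)^k\geq(1100\,\theta)^{-k}.
\]

\emph{Decoding one digit at a time.} Suppose that $Q\leq MP$ has a heavy set $S$ of size at most $k$. The means in each block sum to one and $\theta d<1$, so each block contains a heavy element. Consequently, it contains exactly one.

We construct families $E_j\subseteq\mathcal F$ with $Q(E_j)\geq2^{-j}$ whose members all share the codewords $c_1,\ldots,c_j$. Start with $E_0=\mathcal F$. The members of $E_{j-1}$ lie in a common set of $kd\,4^{1-j}$ coordinates. Each coordinate outside $S$ has mean at most $\theta$, so
\[
\E_Q\bigl[\,|B\setminus S|\ \big|\ E_{j-1}\bigr]\leq\frac{\theta kd\,4^{1-j}}{2^{1-j}}\leq\frac{2^{-j}k}4.
\]
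Let $E_j$ consist of the members of $E_{j-1}$ with $|B\setminus S|\leq2^{-j}k/2$. Markov's inequality gives $Q(E_j)\geq2^{-j}$. Each member of $E_j$ agrees with $S$ in all but $2^{-j}k/2$ blocks. Two members therefore differ in at most $2^{-j}k$ blocks, and the distance of $\Gamma_j$ forces their $j$th codewords to coincide.

The family $E_J$ thus consists of a single set, and $2^{-J}\leq Q(E_J)\leq M/|\mathcal F|$. The claim follows from $2^{-J}=d^{-1/2}\geq\sqrt\theta$.
\end{proof}

\section{Proof of the Optimal Trade-Off}
\label{app:main}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For the lower bounds, set every threshold equal to $\gamma$. An instance satisfying Equation~\ref{eq:promise} with $\mathcal A=\mathcal A_k$ and $b=0$ is then $(k,\gamma)$-realizable. An ensemble violates at most $s$ proxies exactly when $r(\pi)\in\mathcal C_{s,\gamma}$. Theorem~\ref{thm:general-lower} gives $T(n,k,s,\gamma)\geq\kappa_\gamma/2$, and Theorem~\ref{thm:sets-lower} gives all three lower bounds.

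For the upper bounds, let $\rho=\gamma-\xi$ and $z=\rho s/k\leq1$. Apply Theorem~\ref{thm:general-upper} with
\[
b_i=\tau_i-\gamma,\qquad\sigma=\frac\rho{2k},\qquad\theta=\rho-\sigma,\qquad
\mathcal A=\mathcal A_k,\qquad\mathcal C=\mathcal C_{s,\theta}.
\]
With probability at least $1-\delta$, all but $s$ indices satisfy $r_i(\pi)\leq b_i+\xi+\sigma+\theta=\tau_i$. Since $|\mathcal A_k|\leq(n+1)^k$, the number of calls is $O(\kappa_\theta k^4\rho^{-3}\log^2n)$.

It remains to apply Theorem~\ref{thm:sets-upper} with $z'=\theta s/k=z(1-\frac1{2k})$. Bernoulli's inequality gives $(z')^{-k}\leq2z^{-k}$, so part (a) yields the bound $\Lambda z^{-k}$. If $z\leq1/2$, this is at most $\Lambda e^{4k\psi(z)}$. If $z>1/2$, then $z'\geq1/4$ and
\[
k(1-z')^3\leq k\Bigl(1-z+\frac1{2k}\Bigr)^3\leq4k(1-z)^3+1\leq4k\psi(z)+1,
\]
so part (b) yields the bound $\Lambda e^{Ck\psi(z)}$. Constant factors are absorbed into $\Lambda$ because $k/\rho\geq8$.
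\end{proof}

\section{Analysis of General Outer Losses}
\label{app:outer}

\begin{proof}[Proof of Theorem~\ref{thm:outer}]
Let $\mathcal A$ be the set of vectors with empirical distribution $\mu$, and take $b=0$. Then $|\mathcal A|\leq n!$. For each $v$, the target $\mathcal C_v=\{y:\frac1n\sum_if(y_i)\leq v\}$ is closed downward.

For (a), fix any prior $P$ on $\mathcal A$. Draw $a\sim P$ and an independent uniform index $W\in[n]$, and set $U=a_W$. Then $U\sim\mu$ and $\E[U\mid W=i]=m_i(P)$. Hence $\frac1n\sum_if(m_i(P))\leq V_f(\mu)$. The conditioning cost of reaching $\mathcal C_{V_f(\mu)}$ is therefore one, and Theorem~\ref{thm:general-upper} applies.

For (b), choose $(U,W)$ with $\E f(\E[U\mid W])>v$, where each value of $W$ has positive probability. A nondecreasing left-continuous function is lower semicontinuous, so this inequality survives small changes to the conditional law of $W$ given $U$. We may thus assume that all joint probabilities are rational. By left-continuity, there is $\epsilon>0$ with
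\begin{equation}\label{eq:outer-gap}
\E f\bigl(\E[U\mid W]-\epsilon\bigr)>v+\epsilon.
\end{equation}
Let $n$ be any multiple of a common denominator of the joint probabilities. Divide $[n]$ into one group of size $n\,\mathbb P(W=w)$ for each $w$. Independently in each group, arrange in uniformly random order the multiset whose empirical distribution is the law of $U$ given $W=w$. This defines a prior $P$ on $\mathcal A$, with $m_i(P)=\E[U\mid W=w]$ throughout group $w$.

Suppose that $Q\leq MP$ and $m(Q)\in\mathcal C_v$. Let $G=\{i:m_i(Q)<m_i(P)-\epsilon\}$. Since $f$ is nondecreasing with values in $[0,1]$, Equation~\ref{eq:outer-gap} forces $|G|\geq\epsilon n$. Put $X=\sum_{i\in G}(m_i(P)-a_i)$. Hoeffding's comparison theorem within each group, followed by Hoeffding's lemma, gives $\E_Pe^{tX}\leq e^{t^2|G|/8}$. For $t\geq0$, therefore,
\[
e^{t\epsilon|G|}\leq\E_Qe^{tX}\leq Me^{t^2|G|/8}.
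\]
Taking $t=4\epsilon$ yields $M\geq e^{2\epsilon^2|G|}\geq e^{2\epsilon^3n}$. Theorem~\ref{thm:general-lower} completes the proof with $c=2\epsilon^3$.
\end{proof}

\end{document}
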